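# Linear response predicts spike correlations at every network size when synapses are slow and gain is subcritical

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlations in integrate-and-fire networks are routinely computed from a linear response formula that rests on an uncontrolled ansatz. Trousdale, Hu, Shea-Brown and Josić suggested that the formula becomes exact when synapses are slow. We prove this under a gain condition, with an error independent of the number of cells. Our cells have independent white noise and a refractory period. They interact through delayed synapses with time constants of order $\tau_S$, without autapses. The weight matrix has bounded spectral norm, and either its absolute row sums are bounded or the synaptic drive saturates. The loop gain, computed from the steepest slope of each cell's rate curve, is below one. The formula, evaluated at the true mean inputs, then gives the spectrum of every linear combination of spike trains, at every frequency, with relative error $O(1/\tau_S)$. Connectivity need not be random and correlations need not be weak. The rate is optimal, and the gain threshold cannot be raised. Gain below one at the operating point alone does not suffice.

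## Author summary

A widely used formula predicts how neurons fire together from their connections and their behavior in isolation. It treats each neuron as a linear filter, although spiking is strongly nonlinear. In a large circuit the resulting errors might accumulate. We prove that they do not in a standard noisy model, provided synapses are slow, inputs are bounded, and feedback stays below a threshold at all activity levels. We also show that the formula can fail badly in a circuit that passes the usual stability test.

## Introduction

Simultaneous recordings from many neurons have made the covariance of their spike trains a basic experimental object. The standard link between this covariance and the underlying circuit is

$$\tilde{\mathbf C}^{\rm LR}(\omega)=(\mathbf I-\tilde{\mathbf K}(\omega))^{-1}\,\tilde{\mathbf C}^0(\omega)\,(\mathbf I-\tilde{\mathbf K}^*(\omega))^{-1}.\tag{1}$$

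Here $\tilde{\mathbf C}^0$ contains the spectra of isolated cells, and $\tilde{\mathbf K}$ combines synapses with cellular responses. Trousdale et al. [1], building on [2], derived Eq. (1) for integrate-and-fire networks of any architecture (see also [3]). Formulas of this type underlie work on connectivity motifs [4] and covariance eigenvalues [5].

The derivation writes each spike train as an unperturbed train plus a linearly filtered input, and the error is not estimated. Even so, the formula matched simulations in [1] at correlation coefficients near 0.8. The authors noticed that slower synapses improved the match, and suggested that it is exact in the slow limit. Since the theory is meant for large circuits, we need to know whether this accuracy survives as the number of cells grows. Each cell makes a small nonlinear error, and these errors could add coherently or be amplified by feedback.

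We prove a relative error bound of order $1/\tau_S$, uniform in size, architecture and frequency. It holds in the stationary state of networks with bounded spectral norm, bounded synaptic drive, and gain below one at all activity levels. The main tool is a variance inequality for spiking networks whose constant does not depend on their size. Two small circuits show that the rate and the gain threshold are sharp.

## Network model and linear response theory

### Network model

As in [1], the voltages of $N$ cells obey

$$\tau_i\,dv_i=\big(-v_i+\psi(v_i)+E_i+f_i(t)\big)dt+dB_i.\tag{2}$$

The $B_i$ are independent Brownian motions of variance $\varsigma_i^2$ per unit time. At $v_{\rm th}$ a cell spikes, and it is then held at $v_r<v_{\rm th}$ for a time $\tau_{\rm ref}>0$. Its spike train is $y_i$. The function $\psi$ is bounded and Lipschitz on $(-\infty,v_{\rm th}]$, which covers the leaky and exponential models. The parameters $(\tau_i,\varsigma_i,E_i)$ lie in a fixed compact subset of $(0,\infty)^2\times\mathbb R$.

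The synaptic input is

$$f_i=\sum_j\mathbf J_{ij}*y_j,\qquad \mathbf J_{ij}=\mathbf W_{ij}\alpha_j,\qquad \alpha_j(t)=\frac{(t-\tau_{D,j})_+}{\tau_{S,j}^2}e^{-(t-\tau_{D,j})/\tau_{S,j}}.\tag{3}$$

Our unit of time is a fixed lower bound on the delays. For a fixed $\Lambda$, and with $\|\cdot\|$ the spectral norm, we assume

$$\tau_S\le\tau_{S,j}\le\Lambda\tau_S,\qquad 1\le\tau_{D,j}\le\Lambda\tau_S,\qquad \mathbf W_{ii}=0,\qquad\|\mathbf W\|\le\Lambda .$$

Each $\alpha_j$ has unit area, so slowing a synapse does not reduce its total effect.

With $\beta_j=\alpha_j+\tau_S\dot\alpha_j$, Eq. (3) is the case $S(u)=u$ of

$$\tau_S\dot f_i=-f_i+S(u_i),\qquad u_i=\sum_j\mathbf W_{ij}\,\beta_j*y_j.\tag{4}$$

We also consider *saturating* synapses, for which $S$ and its first three derivatives are bounded and $|S'|\le1$.

### Measures of correlation and linear response

Every such network has a unique stationary state (Lemma 2). Its cross-spectral matrix $\tilde{\mathbf C}(\omega)$ is the Fourier transform of $\mathrm{cov}(y_i(t),y_j(0))$, with the convention $\tilde g(\omega)=\int e^{-i\omega t}g(t)dt$.

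Let $\phi_i(\mu)$ be the rate of cell $i$ in isolation with constant input $f_i=\mu$. This function is smooth and increasing. The operating point is the stationary mean $\mu_i=\mathbf Ef_i$. At that input, let $\tilde C_i^0$ be the isolated cell's spectrum and $\tilde A_i$ its linear rate response, so that $\tilde A_i(0)=\phi_i'(\mu_i)$. The matrices in Eq. (1) are

$$\tilde{\mathbf C}^0=\mathrm{diag}(\tilde C_i^0),\qquad \tilde{\mathbf K}=\mathrm{diag}\big(\tilde A_iS'(\mathbf Eu_i)\big)\tilde{\mathbf J}.$$

### Subcritical gain

Choose $\gamma_i\in[\Lambda^{-1},\Lambda]$ with $\sup\phi_i'\le\gamma_i$, put $\boldsymbol\Gamma=\mathrm{diag}(\gamma_i)$, and fix $0<\kappa<1$. We assume one of two conditions.

- **(L)** Synapses are linear, $\max_i\sum_j|\mathbf W_{ij}|\le\Lambda$, and $\mathrm{Re}\,z^*\boldsymbol\Gamma\tilde{\mathbf J}(\omega)z\le\kappa|z|^2$ for all $\omega$ and all $z\in\mathbb C^N$.
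- **(S)** Synapses saturate, and $\|\boldsymbol\Gamma\mathbf W\|\le\kappa$.

The last inequality in (L) holds whenever $\|\boldsymbol\Gamma\mathbf W\|\le\kappa$. Unless stated otherwise, constants $C,c>0$ depend only on the class of cells, the time unit, $S$, $\Lambda$ and $\kappa$.

## Results

### Accuracy in networks of any size

**Theorem 1.** *Assume (L) or (S). There is a constant $C$, independent of $N$ and $\mathbf W$, such that for all $\tau_S\ge C$ and all $\omega$ the matrix $\mathbf I-\tilde{\mathbf K}(\omega)$ is invertible and*

$$\Big(1-\frac C{\tau_S}\Big)\tilde{\mathbf C}^{\rm LR}(\omega)\ \preceq\ \tilde{\mathbf C}(\omega)\ \preceq\ \Big(1+\frac C{\tau_S}\Big)\tilde{\mathbf C}^{\rm LR}(\omega).\tag{5}$$

Here $\preceq$ is the order on Hermitian matrices. The same relative error therefore applies to every eigenvalue. It also applies to the variance of every weighted sum of spike counts, over any window.

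The hypotheses allow the following regimes.

- *Strong correlations.* Two identical cells that excite each other with gain $K$ have predicted long-window correlation coefficient $2K/(1+K^2)$. Taking $\kappa$ near 1 allows values near 1.
- *Strong inhibition.* Take identical cells and synapses, a fixed delay, and symmetric $\mathbf W$. Since $\mathrm{Re}(1+i\omega\tau_S)^{-2}\ge-1/8$, the gain condition in (L) holds for large $\tau_S$ when the eigenvalues of $\boldsymbol\Gamma\mathbf W$ lie in a compact subset of $(-8,1)$. The path expansion of Eq. (1) can then diverge.
- *Dense signed coupling.* Condition (S) admits weights of order $N^{-1/2}$, random or structured.

In practice one finds the operating point from $r_i^\star=\phi_i(S((\mathbf Wr^\star)_i))$. Let $\tilde{\mathbf C}^\star$ be Eq. (1) evaluated there, and let $r$ be the vector of true rates.

**Corollary.** *Under the hypotheses of Theorem 1, $r^\star$ exists and is unique. In the Euclidean and Frobenius norms,*

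$$|r-r^\star|+\sup_\omega\|\tilde{\mathbf C}(\omega)-\tilde{\mathbf C}^\star(\omega)\|_F\le C\sqrt N/\tau_S.$$

For a fixed network satisfying (L), this is the limit proposed in [1]. For any $N$, the Hoffman–Wielandt inequality bounds the root mean square error of the predicted eigenvalues by $C/\tau_S$.

### Limits of the theory in microcircuits

**Theorem 2.** *Consider linear synapses with a common time constant $\tau_S$ and a fixed delay.*

*(a) There is a feedforward pair satisfying (L) for which $C/\tau_S$ in Eq. (5) cannot be replaced by $o(1/\tau_S)$.*

*(b) Let two identical cells excite each other with a weight $W$ such that $W\sup\phi'>1$. There are $\kappa'<1$ and $c,C>0$ such that, for every large $\tau_S$, some common bias $E$ with $|E|\le C$ gives*

$$\sup_\omega\|\tilde{\mathbf K}\|\le\kappa',\qquad\sup_\omega\|\tilde{\mathbf C}^{\rm LR}\|\le C,\qquad\sup_\omega\|\tilde{\mathbf C}\|\ge c\,\tau_S.$$

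Theorem 1 is thus false for every $\kappa>1$ in (L). The condition $\|\tilde{\mathbf K}\|<1$ used in [1] does not by itself guarantee accuracy.

### Why errors do not accumulate

The next inequality bounds a variance using only direct effects. One edits a single cell's trajectory, and the other cells are not allowed to react.

**Theorem 3.** *Assume (L) or (S). There are $c_0,C>0$ such that the following holds for $\tau_S\ge C$. Let $F$ be a bounded function of the stationary trajectories. For each cell $j$, integer $n$ and $\ell\ge1$, consider replacing the trajectory of cell $j$ on $[n,n+\ell]$ by any other that respects the refractory period there. Suppose this changes $F$ by at most $e^{c_0\ell}d_{j,n}$, where $d_{j,n}$ may depend on the original trajectories. Then*

$$\mathrm{var}\,F\le C\sum_{j,n}\mathbf E\,d_{j,n}^2.$$

We split $(\mathbf I-\tilde{\mathbf K})\tilde y$ into single-cell martingales, which are exactly uncorrelated, and a remainder. The martingales play the role of the unperturbed trains in the ansatz, and Theorem 3 controls the remainder.

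## Discussion

Equation (1) has long been known to be exact for linear Hawkes processes [6]. Ocker et al. [7] computed diagrammatic corrections for nonlinear point processes. More recently, Shen and Hu [8], Clark [9] and Wakhloo [10] obtained renormalized versions for random rate networks, and Wakhloo and Mizera [11] treated spiking networks. These recent works use cavity or diagrammatic arguments as $N\to\infty$, and rely on random couplings and weak pairwise correlations. They reach fast synapses and chaotic states, which we do not. Theorem 1 is a rigorous bound at every $N$, for a prescribed matrix, and it allows correlations of order one.

The reduction of slow synapses to rate equations is classical [12], as are Gaussian fluctuations around averaged dynamics in fixed dimension [13]. For diffusions with random signed couplings, Arnese and Hu [14] proved quantitative quenched propagation of chaos. We know of no published bound like Eq. (5) that is uniform in network size.

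The proof borrows martingale approximation [15], resampling [16], coupling by change of measure [17], coupling of chains with long memory [18], and the sector argument of feedback theory [19]. The new step combines them into a closed equation for mean sensitivities, in which the signs of the weights are retained.

Several limits remain. Our constants are too large to certify a particular physiological time constant. The gain conditions need not be necessary for an individual network. We do not treat correlated external input, unsaturated dense weights of order $N^{-1/2}$, or tightly balanced networks whose spectral norm grows with $N$.

## Methods

### Conventions

Write $\epsilon=1/\tau_S$, and $\mathbf E_t$ for expectation given the past up to time $t$. *Block* $n$ is $[n,n+1]$, and $\partial_n=\mathbf E_{n+1}-\mathbf E_n$. Delays are at least 1, so the inputs on $[t,t+1]$ are known at time $t$. The cells are conditionally independent on that interval. The *state* $\zeta$ of a cell is its voltage and any remaining refractory time.

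Under (L) or (S), $|f_i|\le C$ and $|\dot f_i|\le C\epsilon$. With $\varrho(t)=\epsilon e^{-c\epsilon t}1_{t\ge0}$, direct calculation gives, for $s\ge0$,

$$|\tilde\beta_j|\le1,\qquad|\beta_j|\le C\varrho,\qquad\int_0^\infty\frac{|\beta_j(t-s)-\beta_j(t)|^2}{\varrho(t)}dt\le C\epsilon se^{C\epsilon s}.\tag{6}$$

By Girsanov's theorem [20], adding an adapted input $x$ multiplies a cell's law by $\exp(\varsigma^{-2}\int x\,dB-\frac12\varsigma^{-2}\int x^2dt)$. For bounded $x$ on a bounded interval, this factor and its inverse have bounded moments of every order. The Efron–Stein inequality [16] bounds the variance of a function of independent variables by the sum of its expected variances in each variable given the others.

### Single cells

Let $D(t)$ be the distance between the voltages of two copies of a cell. They *meet* when $D=0$ and neither is refractory.

**Lemma 1.** *For copies with independent noises and the same bounded adapted input,*

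$$\|v(t+s)-e^{-s/\tau}v(t)\|_{L^p(\mathbf P_t)}\le C\sqrt p,\qquad\mathbf P_t(\text{no meeting in }[t,t+s])\le C(1+D(t))e^{-cs}.\tag{7}$$

*Proof.* By variation of constants, the difference in the first bound is a stochastic integral with bounded quadratic variation plus a bounded term. Resets belong to the bounded term, since they are $\tau_{\rm ref}$ apart.

Put $v_m=(v_r+v_{\rm th})/2$ and $t_1=1+\tau_{\rm ref}$. Say that a cell *parks until time* $s$ if it reaches $(-\infty,v_r]$ by time 1, possibly by firing, and then stays below $v_m$ until $s$. A parked cell is not refractory after $t_1$.

For lower bounds on probabilities, Girsanov's theorem lets us replace the drift by $-(v-v_r)/\tau$. For fixed $s$, parking then has probability bounded below, uniformly in the initial state. If $D(0)\le R$, then with probability bounded below both copies park until $t_1$ and $D(t_1)\le R+C$. They meet within one more time unit if the lower copy's noise stays near zero and the upper copy's noise stays near a steep decreasing line. The first bound gives a geometric drift of $D$ towards $\{D\le R\}$ for large $R$. Repeated trials give the second. ∎

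Fix a constant input $\mu$ in a bounded set. Write $\mathbf E^\zeta_\mu$ for expectation from state $\zeta$, and $\mathcal P$ for the transition kernel over one block. By Lemma 1 there is a unique invariant law $\pi$, and for $|\vartheta|\le1$,

$$|\mathcal P^k\vartheta(\zeta)-\mathcal P^k\vartheta(\zeta')|\le C(1+|v-v'|)e^{-ck}.\tag{8}$$

For a frequency $\omega$ define

$$Z(\zeta)=\int_0^\infty e^{-i\omega t}\big(\mathbf E^\zeta_\mu y(t)-\phi(\mu)\big)dt,$$

$$U=\int_0^1e^{-i\omega t}\big(y(t)-\phi(\mu)\big)dt+e^{-i\omega}Z(\zeta(1))-Z(\zeta(0)).$$

Then $\pi Z=0$, $|Z(\zeta)-Z(\zeta')|\le C(1+|v-v'|)$, and $\mathbf E_\mu^\zeta U=0$. Hence every moment of $U$ is bounded uniformly in $\zeta$ and $\omega$.

For $x\in L^2[0,1]$ let $\Phi(\zeta,x)=\mathbf E^\zeta_{\mu+x}U$, with $U$ still built from $\mu$. By Girsanov's theorem, the first three derivatives of $\Phi$ in $x$ are uniformly bounded on bounded sets. Moreover,

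$$\tilde C^0(\omega)=\int\mathbf E^\zeta_\mu|U|^2\,d\pi,\qquad\int\Phi(\zeta,x)\,d\pi=\tilde A(\omega)\tilde x(\omega)+O(\|x\|^2).\tag{9}$$

The first identity holds because the shifts of $U$ are martingale differences whose Fourier sum telescopes to the transform of $y-\phi$. In the second, the left side is the transform of the rate change caused by $x$.

We also have $\tilde C^0\ge c$. Indeed, the renewal formula gives $\tilde C^0=\phi\,(1-|\tilde p|^2)/|1-\tilde p|^2$, where $p$ is the interspike interval density. This is positive and continuous, with positive limits at $0$ and $\infty$, uniformly on compact parameter sets.

**Averaged gain.** Take $\omega=0$, and let $a(\zeta,\mu)=\varsigma^{-2}\mathbf E^\zeta_\mu[U\,(B(1)-B(0))]$. This is the derivative of $\Phi$ at zero along constant inputs. It is bounded, and $\pi a=\phi'(\mu)$. It tends to zero uniformly as $v\to-\infty$, because two copies started there meet before either fires with probability tending to one. So for each $\eta>0$ there is $n_0$ such that, for all $\zeta$ and $\mu$,

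$$-\eta\le\frac1{n_0}\sum_{k<n_0}\mathcal P^ka(\zeta,\mu)\le\phi'(\mu)+\eta.\tag{10}$$

To see this, choose $R$ with $|a|\le\eta/2$ for $v<-R$. Split the sum at the first integer time with $v\ge-R$, and apply Eq. (8) afterwards.

**Freezing the input.** Let two copies with input $f$ run from time $n$ until their first meeting after $n+1$, at time $n+\ell$. Let $X$ be a function of their total drives (input plus noise) up to then. Suppose $\|X1_{\ell\ge k}\|_{L^2}\le Ce^{-ck}$, both under $f$ and under the constant input $\mu$. Then

$$|\mathbf E_nX-\mathbf E_\mu X|\le C\big(|f(n)-\mu|+\sup|\dot f|\big).\tag{11}$$

Indeed, by Girsanov's theorem the Hellinger distance between the two laws on $[n,n+k]$ is at most $C\sqrt k(|f(n)-\mu|+k\sup|\dot f|)$. Apply Cauchy–Schwarz to $X1_{k-1\le\ell<k}$ and sum over $k$.

The same argument and Eq. (8) show that $Z(\zeta)-Z(\zeta')$ and $\pi$ are Lipschitz in $\mu$. By Eq. (9), $\tilde A$ and $\tilde C^0$ are bounded and Lipschitz in $\mu$, uniformly in $\omega$. The exponential tail in Eq. (7) also makes $\tilde A$ Lipschitz in $\omega$.

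### The stationary state

**Lemma 2.** *Every finite network, with or without a gain condition, has a unique stationary state. It mixes exponentially, its remote past is trivial, and its rates are continuous in the $E_i$.*

*Proof.* Constants here may depend on the network. Run two copies from arbitrary histories. By Eq. (7), the wait until all voltages lie in a fixed compact set has an exponential tail. From that set, the laws of the two state vectors after a fixed time overlap by a positive amount. This holds at zero input by Lemma 1, and hence in the network by Girsanov's theorem.

Once the states agree, couple successive blocks maximally. After $k$ agreeing blocks the inputs differ by $O(e^{-ck})$, so the next block disagrees with probability at most $\min(1-c,Ce^{-ck})$. Agreement therefore lasts forever with probability bounded below, and the time of a failure has an exponential tail. After a failure, start again.

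The total coupling time has an exponential tail, locally uniformly in the $E_i$. Starting at earlier and earlier times gives existence, uniqueness and forgetting of the past. The rates are locally uniform limits of finite-time expectations, which are continuous by Girsanov's theorem. ∎

### Resampling one cell

Lemma 1 is not enough to control the likelihood ratios used below, which may grow at a larger exponential rate. We need a way to force two copies together.

**Lemma 3.** *Let cell $j$ evolve in the network, and let a copy with the same input be at distance $D$ at time $t$. For every $p$, one can continue the copy, without altering the network, until it merges with the cell at a stopping time $t+\ell'$. There is a weight $w\ge0$ such that:*

*(i) $w-1$ is a stochastic integral against $B_j$ over $[t,t+\ell']$, and $\mathbf E_tw=1$;*

*(ii) under the weighted law the copy obeys Eq. (2), with noise independent of the other cells' noises, and each of its spikes is known within one time unit;*

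*(iii) $\mathbf E_t[(1+w^p)e^{p\ell'}]\le C_p(1+D)^{C_p}$, also when the construction is stopped early.*

*Proof.* We work in stages of length $T_0=3+2\tau_{\rm ref}$, and $w$ is the product of the stage weights. If the weight vanishes, we declare the copies merged. Let $V=(1+D)^{p'}$. It suffices that each stage weight $w_*$ has bounded moments and satisfies

$$\mathbf E\big[(1\vee w_*)^p\,V_{\rm end}\,1_{\text{not merged}}\big]\le\tfrac12e^{-pT_0}V_{\rm start},$$

since (iii) then follows by summing over the number of stages.

Choose $p'$ large, and then $R$ large. If a stage starts with $D>R$, run the copies independently with weight 1. The inequality follows from Eq. (7).

If $D\le R$, the copy again runs with independent noise. Weight the original cell by the Girsanov factor that removes its input, times the normalized indicator that it parks until $T_0$. The resulting martingale is an integral against $B_j$ and has bounded moments.

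Stop this martingale at $t_*$, the first time after $t_1$ at which the copy is not refractory and lies below $v_{\rm th}-\delta$. We have $t_*\le T_0-1$ unless the copy spends a unit of time within $\delta$ of threshold. That event, and the event $D(t_*)>R'$, have arbitrarily small probability for small $\delta$ and large $R'$. If either occurs, finish the stage independently.

Otherwise, if the weight is positive, both voltages at $t_*$ are bounded away from threshold and at most $R'$ apart. Their input is known for the next $t_0=\min(1,\tau_{\rm ref}/2)$ time units. The law of the copy's state at $t_*+t_0$ is absolutely continuous with respect to the cell's, uniformly over these starting points. To check this, remove a bounded drift, so that $e^{s/\tau}(v_{\rm th}-v(s))$ becomes a time-changed Brownian motion absorbed at zero. Its position and absorption time have positive continuous densities. For distant starting points absorption is negligible, and the two laws approach Gaussians with a bounded shift.

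Hence, for any $\eta>0$, the copy's path law on this interval can be written as $(1-\eta)Q_1+\eta Q_2$. Here the endpoint law of $Q_1$ has density at most $C_\eta$ with respect to the cell's endpoint law. Toss a coin at $t_*$.

- With probability $\eta$, draw the path independently from $Q_2$ and leave the weight unchanged.
- Otherwise, draw it from $Q_1$ conditioned to end in the cell's state, multiply the weight by the density, and merge.

The weighted law of the copy is correct. On the event of not merging, the law of the pair is dominated by that of independent copies, and only the parking weight is present. This event has arbitrarily small probability, so Hölder's inequality gives the required bound. ∎

Fix $j$ and an integer $n$. The *shadow* of cell $j$ starts at time $n$ in the same state, with the same input and an independent noise $B'$. It merges with the cell at their first meeting after $n+1$. If this has not happened by $n+\Theta$, where $\Theta=\lceil\epsilon^{-1/2}\rceil$, we apply Lemma 3.

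Let $n+\ell$ be the merging time, and now write $D=D(n+1)$. Let $\nu$ be the shadow's spike train minus the cell's, and $\nu_0=\int\nu$. Conditional expectations now include the shadow's past. The $B_i$ remain Brownian motions in this filtration.

Substituting the shadow for the cell changes $u_i$ by $\delta u_i=\mathbf W_{ij}\beta_j*\nu$, and changes $f_i$ by some $\delta f_i$. There is no autapse, so $\delta f_j=0$. Define

$$L=w\exp\sum_{i\ne j}\varsigma_i^{-2}\Big(\int\delta f_i\,dB_i-\tfrac12\int\delta f_i^2dt\Big).$$

Under the weight $L$, the shadow and the other cells together obey the network equations. No weight accrues before $n+1$. We claim that

$$\mathbf E_{n+1}\big[e^{c\ell}+L^8+\epsilon^{-2}|L-1|^4\big]\le C(1+D)^C.\tag{12}$$

The first term is bounded by Lemmas 1 and 3.

For the second, the part of $\nu$ in an interval of length $s\ge1$ satisfies $\|\beta_j*\nu\|_{L^2}^2\le C\min(s,\epsilon s^2)$. The columns of $\mathbf W$ have bounded Euclidean norm, so $\int|\delta f|^2\le C+C(\ell-\Theta)_+$. Cauchy–Schwarz against an exponential supermartingale gives $\mathbf E_{n+1}L^8\le(\mathbf E_{n+1}[w^{16}e^{C\int|\delta f|^2}])^{1/2}$. Lemma 3 with a large fixed $p$ bounds this. The same bound holds at finite times, so the density process is uniformly integrable.

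For the third, on $\{\ell\le\Theta\}$ the weight is an exponential martingale whose exponent has quadratic variation at most $C\epsilon(\ell\wedge\Theta)^2\le C$. Apply the Burkholder–Davis–Gundy inequality. The complement has probability at most $C(1+D)e^{-c\Theta}$.

Put $\hat\ell=e^{c_0\ell}$ with $c_0=c/16$. For small $\epsilon$, $C\hat\ell$ dominates each factor $\ell^ke^{C\epsilon\ell}$ that occurs below.

### The sensitivity equation

For processes and arrays, write $\|X\|^2=\sum_j\int\mathbf E|X_j(t)|^2dt$ and $\|X\|^2=\sum_{j,n}\mathbf E|X_{j,n}|^2$. We identify arrays with step functions and use two error symbols.

- $O_2(\delta)$ has norm at most $C\delta$.
- $O_*(\delta)$ is bounded by $(1+D)^Ce_{j,n}$, where $e=O_2(\delta)$ and $e_{j,n}$ depends only on the original network up to time $n+1$.

Let $(\mathcal EX)(t)=\int_t^\infty\epsilon e^{-\epsilon(s-t)}X(s)ds$. This is a contraction whose kernel has total variation $2\epsilon$. So averaging $X$ over $n_0$ consecutive blocks changes $\mathcal EX$ by $O_2(n_0\epsilon\|X\|)$. Below, $S'(u)$ acts as a diagonal matrix.

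**Lemma 4.** *Let $X,Y$ be processes determined by the original network, and put*

$$q=\mathbf W^T\big(S'(u)\mathcal EX+Y\big),\qquad H_{j,n}=\int\beta_j(t-n)q_j(t)dt,\qquad\mathcal N=\|\mathcal EX\|+\|Y\|.$$

*There is an array $G=O_2(\mathcal N)$, determined by the original network, with $|H|\le G$ and*

$$\Big|\int(\delta f\cdot X+\delta u\cdot Y)dt-\nu_0H_{j,n}\Big|\le\sqrt\epsilon\,\hat\ell\,G_{j,n}.\tag{13}$$

*For each fixed integer $k$, uniformly in $k$,*

$$\partial_{n+k}H_{j,n}=O_2(\sqrt\epsilon\,\mathcal N),\qquad\mathbf E_{n+1}[\nu_0H_{j,n}]=\mathbf E_{n+1}[\nu_0]\,\mathbf E_nH_{j,n}+O_*(\sqrt\epsilon\,\mathcal N).\tag{14}$$

*Proof.* By Eq. (4), $\int\delta f\cdot X=\int(S(u+\delta u)-S(u))\cdot\mathcal EX$. Taylor's formula turns the integral in Eq. (13) into

$$\int(\beta_j*\nu)q_j+O\Big(\int(\beta_j*\nu)^2\hat q_j\Big),\qquad\hat q_j=\sum_i\mathbf W_{ij}^2|\mathcal EX_i|.$$

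The matrix $(\mathbf W_{ij}^2)$ has row and column sums at most $\Lambda^2$, so $\|q\|+\|\hat q\|\le C\mathcal N$. Equation (6) and Cauchy–Schwarz give Eq. (13), with $G_{j,n}^2=C\int\varrho(t-n)(|q_j|^2+\hat q_j^2)dt$.

Next, $|\partial_{n+k}H_{j,n}|^2\le C\epsilon\int|\partial_{n+k}q_j|^2dt$. Summing over $n$, by orthogonality of martingale differences, gives the first part of Eq. (14).

For the second, expand $H-\mathbf E_nH=\sum_{k\ge0}\partial_{n+k}H$. On $\{\ell\le k\}$ the value $\nu_0$ is known at time $n+k$. So only $\nu_0 1_{\ell>k}$ contributes to the $k$th term, and its conditional $L^2$ norm is at most $C(1+D)^Ce^{-ck}$. ∎

Let $F$ be as in Theorem 3. By Lemma 2 and martingale representation [20],

$$F=\mathbf EF+\sum_i\int g_i\,dB_i,\qquad c\|g\|^2\le\mathrm{var}\,F\le C\|g\|^2.$$

Take $H$ from Lemma 4 with $X=g$ and $Y=0$, and put $h_{j,n}=\mathbf E_nH_{j,n}$. Let $F_{n+1}=\mathbf E_{n+1}F$, and let $F'_{n+1}$ be its value when $B'$ replaces $B_j$ in block $n$. Let $\Delta$ be the change in $F$ when the shadow is substituted for the cell, so that $|\Delta|\le\hat\ell d_{j,n}$. Then

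$$F'_{n+1}-F_{n+1}=\mathbf E_{n+1}\Delta+\mathbf E_{n+1}[\nu_0]\,h_{j,n}+O_*\big(\sqrt\epsilon(\|d\|+\|g\|)\big).\tag{15}$$

To prove this, note that $F'_{n+1}=\mathbf E_{n+1}[L(F+\Delta)]$. Let $\lambda$ be the integrand of the density process against $B_j$. Itô's isometry gives

$$F'_{n+1}-F_{n+1}=\mathbf E_{n+1}\Big[L\Big(\Delta+\int\delta f\cdot g\,dt\Big)+\varsigma_j^2\int\lambda g_j\,dt\Big].$$

The process $\lambda$ vanishes outside $[n+\Theta,n+\ell]$, and

$$\varsigma_j^2\,\mathbf E_{n+1}\int_{n+s}^\infty\lambda^2dt\le\mathbf E_{n+1}[L^21_{\ell>s}]\le C(1+D)^Ce^{-cs}.$$

By Cauchy–Schwarz on each block, the $\lambda$ term is $O_*(e^{-c\Theta}\|g\|)$. In the other term, Eq. (12) allows us to replace $L$ by 1. Lemma 4 then gives Eq. (15).

### Proof of Theorem 3

**Variance is controlled by $h$.** Condition on time $n$, and apply the Efron–Stein inequality to the noises in block $n$. The variance of $F_{n+1}$ in the $j$th noise is at most the average of $|F'_{n+1}-F_{n+1}|^2$ over $B'$, for *every* value of the original noise.

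We average this bound over original noises with $|v_j(n+1)-e^{-1/\tau_j}v_j(n)|\le C$. They have probability at least $1/2$. For them, every power of $1+D$ has bounded average over $B'$. Using Eq. (15) and summing over $j$ and $n$ gives, for small $\epsilon$,

$$\|g\|\le C(\|d\|+\|h\|).\tag{16}$$

**An equation for $h$.** Let $\xi$ be a function of the past and of the $j$th noise in block $n$, with $\mathbf E_n\xi=0$. Let $\xi'$ be the same function of $B'$. Then

$$\mathbf E_n[F\xi]=\mathbf E_n[(F'_{n+1}-F_{n+1})\xi'].\tag{17}$$

For $\xi=\varsigma_j^{-2}(B_j(n+1)-B_j(n))$, the left side is $m_{j,n}=\mathbf E_n\int_n^{n+1}g_j\,dt$. So Eq. (15) gives

$$m_{j,n}=a_{j,n}h_{j,n}+O_2(\|d\|+\sqrt\epsilon\|g\|),\qquad a_{j,n}=\mathbf E_n[\xi'\nu_0].$$

At constant input $\mu$, the expectation of $\xi'\nu_0$ is $a(\zeta,\mu)$. Fix $\eta$, and take $n_0$ from Eq. (10). Freeze the input at $f_j(n)$, using Eq. (11) and Girsanov's theorem on $[n,n+n_0]$. For small $\epsilon$ this shows

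$$n_0^{-1}\sum_{k<n_0}\mathbf E_na_{j,n+k}\in[-2\eta,\gamma_j+2\eta].$$

By Eqs. (6) and (14), $h_{j,n+1}-h_{j,n}=O_2(\sqrt\epsilon\|g\|)$. Also $\|h\|\le C\|g\|$. Thus, for $\epsilon$ small depending on $\eta$, the average $\bar m_{j,n}=n_0^{-1}\sum_{k<n_0}\mathbf E_nm_{j,n+k}$ satisfies

$$\bar m=\hat a\,h+O_2(\|d\|+\eta\|g\|),\qquad0\le\hat a_{j,n}\le\gamma_j.$$

Here $\hat a$ is adapted, and the constant in the error does not depend on $\eta$.

Define the bounded operator

$$(\mathcal MX)_j(t)=\mathbf E_t\int\beta_j(s-t)\big(\mathbf W^TS'(u)\mathcal EX\big)_j(s)\,ds.$$

By Eqs. (6) and (14), $h=\mathcal Mg+O_2(\sqrt\epsilon\|g\|)$. By the tower property, $\mathcal MX$ depends on $X$ only through $\mathbf E_s(\mathcal EX)(s)$. Replacing $g$ by $\bar m$ in this expression costs $O_2(n_0\epsilon\|g\|)$. Indeed, block averaging has this cost, and the conditioning in $\bar m$ matters only in the block containing $s$. Hence

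$$h=\mathcal M(\hat a h)+e,\qquad e=O_2(\|d\|+\eta\|g\|).\tag{18}$$

**Using the gain condition.** Under (S), Eq. (6) gives $\|\mathcal M(\hat ah)\|\le\kappa\|h\|$.

Under (L), put $z=\boldsymbol\Gamma^{-1}\hat ah$. This process is adapted, and $|z_j|^2\le\mathrm{Re}\,\bar z_jh_j$. Parseval's identity then gives

$$\|z\|^2\le\mathrm{Re}\langle z,\mathcal M\boldsymbol\Gamma z\rangle+\|z\|\|e\|\le\kappa\|z\|^2+\|z\|\|e\|.$$

In both cases $\|h\|\le C\|e\|$. With Eq. (16), this yields $\|g\|\le C\|d\|+C\eta\|g\|$. The norm $\|g\|$ is finite because $F$ is bounded. Choosing $\eta$ small completes the proof. ∎

Apply the theorem to $F=u_i(t)$, with $d_{j,n}=C|\mathbf W_{ij}|\varrho(t-n)$. Together with Eq. (4), this gives

$$\mathrm{var}\,u_i+\mathrm{var}\,f_i\le C\epsilon.\tag{19}$$

### A cell inside the network

From now on, the single-cell objects of cell $i$ are taken at $\mu_i$, and $x_i=f_i-\mu_i$. We drop the cell index in this subsection.

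Let $X$ be a function of the cell's path in block $n$, with variance at most 1 at constant input from every state. Expanding the Girsanov factor gives

$$\mathbf E_nX=\mathbf E_\mu^{\zeta(n)}X+x(n)\dot X(\zeta(n))+O(x(n)^2+\epsilon)\tag{20}$$

for a function $\dot X$ with $|\dot X|\le C$.

**Lemma 5.** *Let $|\vartheta|\le1$.*

*(a) Up to an $L^2$ error $C\sqrt\epsilon$, $\vartheta(\zeta(n))-\pi\vartheta$ is a sum over $k\ge1$ of martingale differences of the blocks $n-k$, with $L^2$ norms at most $Ce^{-ck}$.*

*(b) $|\mathbf E[x(n)\vartheta(\zeta(n))]|+|\mathbf E\vartheta(\zeta(n))-\pi\vartheta|\le C\epsilon$.*

*Proof.* Put $\vartheta_k=\mathcal P^k\vartheta-\pi\vartheta$. Equations (7), (8) and (20) give $\|\vartheta_k(\zeta(n))\|_{L^2}\le Ce^{-ck}$ and

$$\mathbf E_n\vartheta_k(\zeta(n+1))=\vartheta_{k+1}(\zeta(n))+e^{-ck}\big[x(n)\dot\vartheta_k(\zeta(n))+O(x(n)^2+\epsilon)\big],$$

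with $|\dot\vartheta_k|\le C$. Telescoping and using Eq. (19) proves (a).

Now multiply this relation by $x(n)=x(n+1)+O(\epsilon)$, take expectations, and sum over $k$. Since $\mathbf Ex=0$, this proves the first bound in (b). For the second, take expectations without multiplying, and apply the first bound to $\dot\vartheta_k$. ∎

### Proof of Theorem 1

**Decomposition.** Fix $\omega$, a unit vector $b\in\mathbb C^N$, and an integer $T\ge1/\epsilon$. Let $U_{i,n}$ and $x_{i,n}$ be $U_i$ and $x_i$ on block $n$. Define

$$M_{i,n}=U_{i,n}-\Phi_i(\zeta_i(n),x_{i,n}),\qquad\Psi_i(\zeta,x)=\Phi_i(\zeta,x)-\tilde A_i\tilde x(\omega),\qquad Q_i(u)=S(u)-S'(\mathbf Eu_i)u.$$

Sum the $U_{i,n}$ and take the Fourier transform of Eq. (4). Up to a deterministic term, and a term that stays bounded in $L^2$ as $T\to\infty$,

$$b^T(\mathbf I-\tilde{\mathbf K})\int_0^Te^{-i\omega t}y(t)dt=M+F.\tag{21}$$

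Here, with sums over $0\le n<T$,

$$M=\sum_{i,n}b_ie^{-i\omega n}M_{i,n},$$

$$F=\sum_{i,n}b_ie^{-i\omega n}\Psi_i(\zeta_i(n),x_{i,n})+\sum_i\frac{b_i\tilde A_i}{1+i\omega\tau_S}\int_0^Te^{-i\omega t}Q_i(u_i)dt.$$

The $M_{i,n}$ are martingale differences, and are conditionally independent across cells. Equations (9), (19), (20) and Lemma 5(b) give $\mathbf E|M_{i,n}|^2=\tilde C_i^0+O(\epsilon)$. We will show that

$$\mathrm{var}\,F+|\mathrm{cov}(F,M)|\le C\epsilon T.\tag{22}$$

Taking variances in Eq. (21), dividing by $T$ and letting $T\to\infty$ then gives

$$\|(\mathbf I-\tilde{\mathbf K})\tilde{\mathbf C}(\mathbf I-\tilde{\mathbf K})^*-\tilde{\mathbf C}^0\|\le C\epsilon.$$

Since $\tilde{\mathbf C}^0\succeq c\mathbf I$, both invertibility and Eq. (5) follow.

**Variance of the remainder.** Let $\chi_n=e^{-c\epsilon\max(-n,0)}1_{n<T}$, so that $\sum_n\chi_n^2\le CT$. Editing cell $j$ on $[n,n+\ell]$ changes $F$ by $\Delta^{\rm own}+\Delta^{\rm out}$. The first part acts through the cell's own states, and the second through the inputs of other cells.

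Since $\Psi_j(\zeta,0)=0$ and $|\dot x_j|\le C\epsilon$,

$$\Delta^{\rm own}=b_j\chi_n\big[x_j(n)X+O\big(\hat\ell\,(x_j(n)^2+\epsilon)\big)\big],\tag{23}$$

where $X$ depends only on the two paths of cell $j$ and $|X|\le C\hat\ell$.

Let $g^\circ$ and $Y^\circ$ be the gradients of $F$ with respect to its explicit arguments $f$ and $u$. Taylor's formula gives

$$\Delta^{\rm out}=\int(\delta f\cdot g^\circ+\delta u\cdot Y^\circ)dt+O\Big(\epsilon\,\hat\ell\,\chi_n\sum_i\mathbf W_{ij}^2|b_i|\Big).\tag{24}$$

Let $H^\circ$ be the array of Lemma 4 for this pair of processes. We claim that

$$\|\mathcal Eg^\circ\|+\|Y^\circ\|\le C\sqrt{\epsilon T},\qquad\|\mathbf EH^\circ\|\le C\epsilon\sqrt T.\tag{25}$$

By Eq. (19), $Q_i'(u_i)$ has $L^2$ norm $O(\sqrt\epsilon)$ and mean $O(\epsilon)$. This deals with $Y^\circ$.

Replacing $g^\circ$ by its block averages changes $\mathcal Eg^\circ$ by $O_2(\epsilon\sqrt T)$. The average on block $n$, for $0\le n<T$, is

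$$b_ie^{-i\omega n}\big[\dot\Psi_i(\zeta_i(n))+x_i(n)\ddot\Psi_i(\zeta_i(n))+O(x_i(n)^2+\epsilon)\big].$$

The dots denote derivatives at zero along constant inputs. By Eq. (9), $\pi_i\dot\Psi_i=0$. Lemma 5(a) shows that a sum of these brackets with coefficients $c_n$ has $L^2$ norm at most $C(\|c\|_{\ell^2}+\sqrt\epsilon\|c\|_{\ell^1})$. This gives the first bound in Eq. (25).

By Lemma 5(b), each bracket has mean $O(\epsilon)$. Replacing $S'(u)$ by $S'(\mathbf Eu)$ in $\mathbf EH^\circ$ costs $O_2(\sqrt\epsilon\|\mathcal Eg^\circ\|)$. This gives the second bound.

By Eqs. (13) and (23)–(25), Theorem 3 applies with $\|d\|\le C\sqrt{\epsilon T}$. Hence $\mathrm{var}\,F\le C\epsilon T$ and $\|g\|\le C\sqrt{\epsilon T}$.

**Covariance with the martingale.** Take $\xi$ in Eq. (17) to be either $\overline{M_{j,n}}$ or the scaled noise increment. By Eq. (11),

$$\mathbf E_n[\xi'\nu_0]=\vartheta_j(\zeta_j(n))+O(|x_j(n)|+\epsilon)$$

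for a bounded function $\vartheta_j$. For any array $H$ as in Lemma 4, Eq. (14) and Lemma 5(a) therefore give

$$\mathbf E[\xi'\nu_0H_{j,n}]=(\pi_j\vartheta_j)\,\mathbf EH_{j,n}+O_2(\sqrt\epsilon\,\mathcal N).$$

The same holds with $\mathbf E_nH_{j,n}$ on the left.

Applied to $H^\circ$, together with Eqs. (13), (24) and (25), this shows that $\mathbf E[\xi'\Delta^{\rm out}]=O_2(\epsilon\sqrt T)$. Equations (11), (23) and Lemma 5(b) give the same bound for $\mathbf E[\xi'\Delta^{\rm own}]$. Now Eqs. (15) and (17) yield

$$\mathbf E[F\xi]=(\pi_j\vartheta_j)\,\mathbf Eh_{j,n}+O_2(\epsilon\sqrt T).\tag{26}$$

For the noise increment, $\pi_j\vartheta_j=\phi_j'(\mu_j)$ and the left side is $\mathbf Em_{j,n}$. Let $\mathcal M_0$ be $\mathcal M$ with $S'(\mathbf Eu)$ in place of $S'(u)$. Take expectations in $h=\mathcal Mg+O_2(\sqrt\epsilon\|g\|)$, use Eq. (19), and average over blocks. We obtain

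$$\mathbf Eh=\mathcal M_0\big(\phi'(\mu)\,\mathbf Eh\big)+O_2(\epsilon\sqrt T).$$

The argument after Eq. (18) gives $\|\mathbf Eh\|\le C\epsilon\sqrt T$. Equation (26) then shows that $\mathbf E[F\overline{M_{j,n}}]=O_2(\epsilon\sqrt T)$. Cauchy–Schwarz over $j$ and $0\le n<T$ proves Eq. (22). ∎

### Proof of the Corollary

Let $\mathbf D$ be real and diagonal, with $0\le\mathbf D_{ii}\le\gamma_i$ under (L), or $|\mathbf D_{ii}|\le\gamma_i$ under (S). The argument after Eq. (18), at a single frequency, gives $\|(\mathbf I-\mathbf D\tilde{\mathbf J})^{-1}\|\le C$.

A solution $r^\star$ exists by Brouwer's theorem. Equations (19), (20) and Lemma 5(b) give $r_i=\phi_i(S((\mathbf Wr)_i))+O(\epsilon)$. By the mean value theorem, $(\mathbf I-\mathbf D\mathbf W)(r-r^\star)$ has entries $O(\epsilon)$ for some such $\mathbf D$. This proves the bound on $r-r^\star$, and the same argument gives uniqueness.

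We have $|\tilde A_i(\omega)-\phi_i'|\le C|\omega|$ and $\|\tilde{\mathbf J}\|\le\Lambda/(1+\omega^2\tau_S^2)$. So at either operating point, $\tilde{\mathbf K}=\mathbf D\tilde{\mathbf J}+O(\epsilon)$ and $(\mathbf I-\tilde{\mathbf K})^{-1}$ is bounded. The diagonal factors in Eq. (1) at the two points differ by at most $C\epsilon\sqrt N$ in Frobenius norm. The resolvent identity and Eq. (5) complete the proof. ∎

### Proof of Theorem 2

Compare a cell on $[0,k+1]$ with one whose input is frozen at $f(0)$. Girsanov's theorem, Pinsker's inequality and Lemma 1 give $|r-\mathbf E\phi(f)|\le Ck^{3/2}\|\dot f(0)\|_{L^2}+Ce^{-ck}$. Taking $k=C\log\tau_S$,

$$|r-\mathbf E\phi(f)|\le C\|\dot f(0)\|_{L^2}\log^{3/2}\tau_S+C\epsilon^2.\tag{27}$$

This needs no gain condition.

**(a)** The function $\phi$ is positive and nonconstant, so $\phi''>0$ somewhere. Let cell 1 drive cell 2 with a small fixed weight. Choose $E_2$ so that $\phi_2''\ge c$ on the range of $f_2$.

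Since $\tilde C_1^0\ge c$, we have $\mathrm{var}\,f_2\ge c\epsilon$. By Eqs. (4) and (19), $\|\dot f_2(0)\|_{L^2}\le C\epsilon^{3/2}$. Convexity and Eq. (27) give $r_2-\phi_2(\mu_2)\ge c\epsilon$ for small $\epsilon$.

The average of $\tilde{\mathbf C}_{22}$ over $[-\Omega,\Omega]$ tends to $r_2$ as $\Omega\to\infty$, because $r_2$ is the atom of the autocovariance at zero. The corresponding average of $\tilde{\mathbf C}^{\rm LR}_{22}$ tends to $\phi_2(\mu_2)$. This proves (a).

**(b)** Write $\phi(m)$ for the rate at total constant drive $m$, including the bias. Put $\mathsf b(m)=m-W\phi(m)$. This smooth function tends to $\pm\infty$ at $\pm\infty$ and decreases somewhere. So there are $m_1<m_2$ with $\mathsf b(m_1)>\mathsf b(m_2)$ and $\mathsf b'(m_1),\mathsf b'(m_2)>0$. Let $E_*=(\mathsf b(m_1)+\mathsf b(m_2))/2$.

By Lemma 2 the two cells have a common rate $r(E)$, continuous in $E$. Their mean drive $m(E)=E+Wr(E)$ stays within $W/\tau_{\rm ref}$ of $E$. If $m(E_*)\ge m_1$, some $E\le E_*$ has $m(E)=m_1$. Otherwise some $E\ge E_*$ has $m(E)=m_2$. In either case $E$ is bounded, and at $m=m(E)$,

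$$W|r-\phi(m)|=|\mathsf b(m)-E|\ge\tfrac12\big(\mathsf b(m_1)-\mathsf b(m_2)\big).$$

By Eq. (27), this forces $\mathrm{var}\,f_1\ge c$ for large $\tau_S$. But

$$\mathrm{var}\,f_1=\frac1{2\pi}\int|\tilde{\mathbf J}_{12}|^2\,\tilde{\mathbf C}_{22}\,d\omega\le C\epsilon\sup_\omega\tilde{\mathbf C}_{22},$$

so $\sup_\omega\|\tilde{\mathbf C}\|\ge c\tau_S$. Finally, $\sup_\omega\|\tilde{\mathbf K}\|\le W\phi'(m)+C\epsilon$, and $W\phi'<1$ at both $m_1$ and $m_2$. This gives $\kappa'$ and the bound on $\tilde{\mathbf C}^{\rm LR}$. ∎
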